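\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\I{\mathrm{I}}
\def\IG{\mathrm{IG}}
\def\ST{\mathrm{ST}}
\def\SP{\mathrm{SP}}
\def\Amp{\mathrm{Amp}}
\def\kth{k^{\text{th}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The Cost of Distributing Synergies: A Sharp $e^{\pi k}$ Bound for Game-Theoretic Interaction Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interaction methods explain a prediction made from $n$ features by scoring groups of at most $k$ features. Lundstrom and Razaviyayn showed that many such methods are rules for distributing a model's synergies among groups. They proposed methods that use nonnegative shares and leave each synergy of size at most $k$ with its own group. We determine how stable a method of this kind can be. On a model with values in $[0,1]$, the order-$k$ scores of their methods can have a total of magnitude $n^{k-1}$ or $n^k$, which the lower orders must cancel. We construct binary feature and gradient-based methods, with the same axioms and nonnegative shares, whose totals are at most $e^{(\pi+o(1))k}$ for every $n$. The base $e^\pi\approx23.14$ is optimal. For $k\to\infty$ with $k=o(n)$, one monotone model forces a total of $e^{(\pi-o(1))k}$ on all such methods, even nonlinear ones. We also find the exact trade-off when negative shares are allowed. The base then falls to $4$, but any decrease requires exponentially large shares.
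\end{abstract}

\section{Introduction}
Game theory supplies some of the most widely used tools for explaining machine learning models. \textit{Attributions}, such as the Shapley value \cite{LL17} and Integrated Gradients \cite{STY17}, divide a prediction among the input features. \textit{Interactions} divide it among groups of features \cite{GR99}, \cite{SDA20}, \cite{JSL21}, \cite{TYR23}, and are often summarized one order at a time \cite{BvL23}.

Lundstrom and Razaviyayn \cite{LR23} describe these methods in a common language. A model is a sum of synergies, one for each group of features, and a $\kth$-order method distributes each synergy among groups of size at most $k$. All the methods they study use nonnegative shares. They also introduce the baseline test, which asks that a synergy small enough to be reported stay with its own group. Shapley-Taylor passes this test, as do their Sum of Powers, Augmented Recursive Shapley and Augmented Integrated Hessian. They close by asking whether other distribution rules are better.

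This paper answers that question for stability. We ask how large the total order-$k$ interaction of a bounded model can be. For a linear method, this is also the factor by which an error in the model can be magnified in that total. Our contributions are the following:
\begin{itemize}
\item We give a monotone model with values in $[0,1]$ whose order-$k$ synergies sum to $e^{(\pi-o(1))k}$ and outweigh all larger synergies combined. No way of distributing the larger synergies in nonnegative shares can cancel this sum.
\item We show that the bound is attained. Diverting an arbitrarily small part of each large synergy to lower orders removes all dependence on $n$ from the totals of Shapley-Taylor and Sum of Powers.
\item We determine the best exponential rate for every exponential bound on the size of signed shares.
\end{itemize}

The closest earlier bounds that we know concern single coefficients or models of low order. Grabisch and Miranda \cite{GM15} found the exact range of one order-$k$ M\"obius coefficient or interaction index of a monotone normalized game, which has size $2^{k-o(k)}$. For models with no synergies above order $k$, Chebyshev's extremal theorem gives the rate $4^k$ for the total. Neither result accounts for the distribution of larger synergies, which is what raises the base from $4$ to $e^\pi$.

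Our proofs pair convex duality with the maximum principle. This strategy comes from work on population recovery \cite{MS13}, \cite{PSW17}, and related estimates for polynomials with restricted coefficients appear in \cite{BEK99}. Those works estimate the constant coefficient of a polynomial. Here we need the sharp rate for the coefficient of $t^k$ when the lower coefficients are unrestricted.

\section{Background}

\subsection{Notation and Terminology}
Let $N=\{1,\dots,n\}$ and $2\le k\le n$. A model is a function $F:[0,1]^n\to\R$, and $\|F\|=\sup|F|$. We use the baseline $x'=(0,\dots,0)$ and the input $x=(1,\dots,1)$. Other choices reduce to this one by rescaling each feature. For $R\subseteq N$, the vector $y_R$ agrees with $y$ on $R$ and is zero elsewhere.

The \textit{synergy function} of a group $S$ is
\[
\phi_S(F)(y)=\sum_{R\subseteq S}(-1)^{|S|-|R|}F(y_R).
\]
We use the following facts \cite[Corollaries 1 and 2]{LR23}. The synergy functions sum to $F$. The function $\phi_S(F)$ depends only on the features in $S$, and vanishes when one of them is at its baseline. It is identically zero if $F$ does not depend on some feature in $S$. Finally, $\phi_T(\phi_S(F))=0$ for $T\ne S$.

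We abbreviate $\phi_S(F)(x)$, the Harsanyi dividend \cite{Har63}, to $\phi_S$. If $F$ is multilinear, $\phi_S$ is the coefficient of $\prod_{i\in S}y_i$. Let $R_t$ contain each feature independently with probability $t$. The \textit{insertion curve} of $F$ is
\begin{equation}\label{eq:curve}
f_F(t)=\mathbb{E}\,F(x_{R_t})=\sum_{s=0}^n\sigma_s t^s,\qquad\text{where }\sigma_s=\sum_{|S|=s}\phi_S .
\end{equation}
This is the diagonal of Owen's multilinear extension \cite{Owe72}. It satisfies $|f_F|\le\|F\|$ on $[0,1]$.

A $\kth$-order interaction method $\I$ gives a score $\I_T(F)$ to each nonempty $T\subseteq N$ with $|T|\le k$. Its domain is always assumed to contain the multilinear models. Its \textit{order-$j$ total} is
\[
\tau_j=\tau_j(\I,F)=\sum_{|T|=j}\I_T(F).
\]
For a signed measure $\mu$ on $[0,1]$, we write $\|\mu\|$ for its total variation and call $\int t^s\,d\mu$ its moments. The unit mass at $a$ is $\delta_a$. Logarithms are natural.

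\subsection{Axioms}
We work with four axioms from \cite{LR23}.
\begin{enumerate}
\item \textbf{Completeness}: $\tau_1+\dots+\tau_k=F(x)-F(x')$.
\item \textbf{Linearity}: each $\I_T$ is linear in $F$.
\item \textbf{Null Feature}: $\I_T(F)=0$ if $F$ does not depend on some feature in $T$.
\item \textbf{Baseline Test}: $\I_T(\phi_S(F))=0$ if $T\subsetneq S$ and $|S|\le k$.
\end{enumerate}
Under these axioms, a method splits each $\phi_S$ of a multilinear model among the subsets of $S$, in the shares $w_{T,S}=\I_T(\prod_{i\in S}y_i)$. Our lower bounds need only this conclusion, and they allow the shares to depend on the model.

\begin{definition}[Distributing Method]
Let $M\ge1$. A $\kth$-order method is \textit{$M$-distributing} if, for each multilinear $F$, there are real numbers $w_{T,S}$ (for $\emptyset\ne T\subseteq S$, $|T|\le k$) such that $\I_T(F)=\sum_{S\supseteq T}w_{T,S}\phi_S$ and, for every nonempty $S$,
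\[
\sum_Tw_{T,S}=1,\qquad\sum_T|w_{T,S}|\le M,\qquad w_{T,S}=0\ \text{ if }T\subsetneq S\text{ and }|S|\le k.
\]
The case $M=1$ says that the shares are nonnegative. We then call the method \textit{distributing}.
\end{definition}

\subsection{Interaction Methods}\label{sec:methods}
\textbf{Integrated Gradients} is the attribution $\IG_i(F)=\int_0^1\partial_iF(t,\dots,t)\,dt$. It is linear and complete, and it gives zero to null features.

Four distributing methods are studied in \cite{LR23}. Consider a synergy of a group $S$ with $|S|>k$. \textbf{Shapley-Taylor} \cite{SDA20} divides it equally among the $k$-subsets of $S$. \textbf{Augmented Recursive Shapley} gives $T$ the probability that $k$ independent uniform draws from $S$ produce exactly the set $T$.

The other two methods are gradient-based and act on a monomial $y^m$ with support $S$. \textbf{Sum of Powers} divides it among the $k$-subsets $T$ of $S$ in proportion to $\sum_{i\in T}m_i$. \textbf{Augmented Integrated Hessian} uses $k$ independent draws with probabilities $m_i/\|m\|_1$. On multilinear models, these two agree with Shapley-Taylor and Augmented Recursive Shapley, respectively.

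\section{A Lower Bound for Synergy Distribution}

\subsection{Motivation: Cancellation Between Orders}
Completeness fixes the sum of the order totals but allows large totals of opposite signs. We measure this effect at the top order.

\begin{definition}[Amplification]
The amplification $\Amp(\I)$ is the supremum of $|\tau_k(\I,F)|$ over models in the domain of $\I$ with $\|F\|\le1$. We write $\Amp^*(n,k,M)$ for its infimum over all $M$-distributing methods of order $k$ on $n$ features.
\end{definition}

The existing methods have large totals on a very simple model.

\begin{proposition}\label{prop:existing}
Let $F(y)=1-\prod_i(1-y_i)$. Shapley-Taylor and Sum of Powers have $|\tau_k|=\binom{n-1}{k-1}$. For fixed $k$, the two augmented methods have
\[
|\tau_k|=\Big(1-\frac{k!}{k^k}\Big)\binom nk+O(\log^{k-1}n).
\]
\end{proposition}

The calculation is in Appendix~\ref{app:existing}. With $n=1000$ and $k=2$, a prediction of $1$ is explained by pairwise interactions that total $-999$ under Sum of Powers, and about $-250{,}000$ under the augmented methods. We now ask how much of this cancellation is unavoidable.

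\subsection{One Model for Every Distribution Rule}
An $M$-distributing method must report all synergies of order $k$, and it can offset them only with larger synergies. So on a multilinear model,
\begin{equation}\label{eq:forced}
\tau_k(\I,F)\ \ge\ \sigma_k-M\sum_{|S|>k}|\phi_S|.
\end{equation}
The right side does not involve the method. We show that it can be very large on a well-behaved model. Call $F$ \textit{gentle} if it is symmetric and multilinear, $F(x')=0$, and $0\le\partial_iF\le1/n$ on $[0,1]^n$ for all $i$. A gentle model is monotone and takes values in $[0,1]$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that, for all $k\ge c$ and $n\ge ck$, some gentle model $F_{n,k}$ satisfies
\[
\sigma_k-3k\sum_{|S|>k}|\phi_S|\ \ge\ G(n,k):=\exp\Big(\pi k-c\sqrt{k\log k}-ck\,(k/n)^{1/5}\Big).
\]
\end{theorem}

We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. If no such model existed, duality would give a small measure whose first $k$ moments vanish, whose next moment is $1$, and whose later moments are small. A generating function of these moments would then violate the maximum principle.

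The effect also appears when the scores are used to predict the model. They assign the value $F(x')+\sum_{T\subseteq R}\I_T(F)$ to the point $x_R$. Averaging over $R=R_t$ gives the \textit{predicted insertion curve} $F(x')+\sum_j\tau_jt^j$.

\begin{corollary}\label{cor:lower}
Let $k\ge c$ and $n\ge c(k+1)$, and let $\I$ be any distributing method of order $k$.
\begin{enumerate}
\item On $F_{n,k}$, the total $\tau_k$ is at least $G(n,k)$.
\item On $F_{n,k+1}$, the predicted insertion curve at $t=k/(k+1)$ is at least $G(n,k+1)/(3k+3)$, although the true curve lies in $[0,1]$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. It does not assume that the method is linear, symmetric or continuous.

\section{Methods That Attain the Bound}

\subsection{Distributing Synergies by Order}
Our methods first divide a synergy among the orders, and then among the groups of each order. An \textit{order rule} is an array of real numbers $p_j(s)$, for $1\le j\le k$ and $s\ge0$, such that
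\[
p_j(s)=\mathbf 1_{j=s}\quad(s\le k),\qquad\qquad\sum_{j=1}^kp_j(s)=1\quad(s>k).
\]
For $|T|=j$, define
\begin{equation}\label{eq:methods}
\ST^p_T(F)=\sum_{S\supseteq T}\frac{p_j(|S|)}{\binom{|S|}{j}}\,\phi_S,\qquad
\SP^p_T(F)=\sum_{S\supseteq T}\frac{p_j(|S|)}{\binom{|S|-1}{j-1}}\sum_{i\in T}\IG_i(\phi_S(F)).
\end{equation}
The first is a binary feature method, defined on all models. The second is gradient-based, and is defined and continuous on $C^1$ models. The rule that sends every $s>k$ entirely to order $k$ gives the shares of Shapley-Taylor and Sum of Powers.

\begin{proposition}\label{prop:rule}
Let $p$ be an order rule.
\begin{enumerate}
\item Both $\ST^p$ and $\SP^p$ satisfy Axioms 1--4 and are symmetric under relabeling of the features. They are $M$-distributing if $\sum_j|p_j(s)|\le M$ for all $s$.
\item If $p_j$ is the moment sequence of a signed measure $\mu_j$ on $[0,1]$, then both methods satisfy $|\tau_j|\le\|\mu_j\|\,\|F\|$. Moreover,
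\[
\Big(\sum_{|T|=j}\ST^p_T(F)^2\Big)^{1/2}\le4\|\mu_j\|\,\|F\|.
\]
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:rule} for the proof. As an example, let $k=2$ and take
\[
\mu_1=(108-384t+300t^2)\,dt-16\,\delta_0,\qquad\mu_2=\delta_1-\delta_0-\mu_1 .
\]
Their moments form an order rule with
\[
p_1(s)=\frac{24(s-2)^2}{(s+1)(s+2)(s+3)},\qquad p_2(s)=\frac{(s-1)(s^2-17s+90)}{(s+1)(s+2)(s+3)}\qquad(s\ge1).
\]
Both are nonnegative. The density in $\mu_1$ has $L^2$ norm $\sqrt{1344}<37$, so $\|\mu_2\|\le55$. The pairwise total of these distributing methods is therefore at most $55\|F\|$ for every $n$.

\subsection{Tempered Shapley-Taylor and Tempered Sum of Powers}
For general $k$, there is a rule that stays close to the original methods and matches Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $0<\varepsilon\le1$. Put
\[
\Lambda=\log\frac{4k(k+1)}{\varepsilon},\qquad B=\exp\big(\pi k+4k^{1/3}\Lambda^{2/3}+3\Lambda\big).
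\]
There is a nonnegative order rule $p$, with $p_k(s)\ge1-\varepsilon$ for all $s\ge k$, such that for every $n$ both $\ST^p$ and $\SP^p$ satisfy
\[
\sum_{j=1}^k|\tau_j|\le B\,\|F\|.
\]
In addition, the vector of all scores of $\ST^p$ has Euclidean norm at most $4B\|F\|$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. We call these methods \textbf{Tempered Shapley-Taylor} and \textbf{Tempered Sum of Powers}. They reassign at most an $\varepsilon$ fraction of each monomial, and $B=e^{(\pi+o(1))k}$ whenever $\log(1/\varepsilon)=o(k)$. The theorem also bounds their predicted insertion curves by $(B+1)\|F\|$, so both parts of Corollary~\ref{cor:lower} have the correct exponential rate. Combining the two theorems gives our main conclusion.

\begin{corollary}
If $k\to\infty$ and $n/k\to\infty$, then $\Amp^*(n,k,1)^{1/k}\to e^\pi$.
\end{corollary}

\section{Synergy Distribution with Signed Shares}
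Some methods, such as Faith-Shap \cite{TYR23}, use negative shares. This can help considerably. For instance, let $p_j(s)$ be the coefficient of $t^j$ in the polynomial that interpolates $t^s$ at the $k+1$ Chebyshev points of $[0,1]$, endpoints included. This is an order rule. Its predicted insertion curve is the interpolant of $f_F$, and hence is at most $(1+\frac2\pi\log(k+1))\|F\|$ in size \cite[Theorem 15.2]{Tre13}. The failure in part 2 of Corollary~\ref{cor:lower} therefore does not follow from the four axioms alone.

The next theorem says exactly how large the shares must be to reduce the amplification. Define
\[
\gamma(\omega)=2\log\Big(1+\sin\frac{\pi\omega}2\Big),\qquad\alpha(\beta)=\beta+\sup_{0<\omega\le1}\frac{\gamma(\omega)-\beta}{\omega}.
\]

\begin{theorem}\label{thm:tradeoff}
Fix $\beta\ge0$. If $k\to\infty$ and $n/k\to\infty$, then
\[
\frac1k\log\Amp^*(n,k,e^{\beta k})\longrightarrow\alpha(\beta).
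\]
The lower bound holds on gentle models. The upper bound is attained by symmetric binary feature methods that satisfy Axioms 1--4.
\end{theorem}

Appendix~\ref{app:tradeoff} contains the proof. We have $\alpha(0)=\pi$, and $\alpha(\beta)=\log4$ for $\beta\ge\log4$. Since $\gamma$ is concave, the curve between these points is given by $\beta=\gamma(\omega)-\omega\gamma'(\omega)$ and $\alpha=\beta+\gamma'(\omega)$. Some values are:
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Base $e^\beta$ of the share bound & $1$ & $1.13$ & $1.52$ & $2.32$ & $4$\\
\hline
Base $e^{\alpha}$ of the best amplification & $23.14$ & $9.23$ & $5.59$ & $4.33$ & $4$\\
\hline
\end{tabular}
\end{center}
As $\alpha(\beta)\to\pi$ when $\beta\to0$, signed shares of subexponential size leave the base $e^\pi$ unchanged.

\section{Concluding Remarks}
The growth with $n$ of the existing distributing methods can be removed while keeping their axioms, their nonnegative shares, and almost all of their distribution rule. The factor $e^{\pi k}$ cannot be removed. It comes from the synergy decomposition of a single model, so a method can avoid it only by giving up the baseline test or by using exponentially large signed shares.

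These are worst-case results, and we make no claim about how often trained networks approach them. Two questions remain open. First, the rule in Theorem~\ref{thm:upper} is obtained by duality, and a closed form would be useful. Second, we have not found the rate when $k$ is proportional to $n$. It is not always $e^\pi$, since at $k=n$ the synergy function itself has amplification $2^n$.

\clearpage
\appendix
\section*{Appendix}

\section{Table of Methods}
Every method below satisfies Axioms 1--4. The first four rows are for fixed $k$ and growing $n$. The last three hold uniformly in $n$ and have the optimal base for their shares when $k=o(n)$.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Name & Type & Shares & Amplification\\
\hline\hline
Shapley-Taylor & binary features & nonnegative & $\Omega(n^{k-1})$\\
Sum of Powers & gradient-based & nonnegative & $\Omega(n^{k-1})$\\
Aug.\ Recursive Shapley & binary features & nonnegative & $\Omega(n^{k})$\\
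Aug.\ Integrated Hessian & gradient-based & nonnegative & $\Omega(n^{k})$\\
\hline
Tempered Shapley-Taylor & binary features & nonnegative & $\le e^{(\pi+o(1))k}$\\
Tempered Sum of Powers & gradient-based & nonnegative & $\le e^{(\pi+o(1))k}$\\
Method of Theorem~\ref{thm:tradeoff} & binary features & $M=e^{\beta k}$ & $\le e^{(\alpha(\beta)+o(1))k}$\\
\hline
\end{tabular}
\end{center}

\section{Two Standard Tools}
Let $\Pi_D$ be the space of real polynomials of degree at most $D$, where $D=\infty$ gives all real polynomials. For $f=\sum_sf_st^s$, write
\[
\|f\|=\max_{[0,1]}|f|,\qquad|f|_{>k}=\sum_{s>k}|f_s|.
\]

\begin{lemma}[Duality]\label{lem:dual}
Let $k\le D\le\infty$ and $A,M>0$. Suppose a linear functional $\chi$ on $\Pi_D$ satisfies $\chi(f)\le A\|f\|+M|f|_{>k}$ for all $f$. Then there is a signed measure $\mu$ on $[0,1]$ with $\|\mu\|\le A$ whose moments $c_s$ satisfy
\[
c_s=\chi(t^s)\quad(s\le k),\qquad\qquad|c_s-\chi(t^s)|\le M\quad(k<s\le D).
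\]
\end{lemma}
\begin{proof}
Embed $\Pi_D$ in $C[0,1]\oplus\ell^1$ by $f\mapsto(f,(f_s)_{s>k})$, and give this space the norm $A\|\cdot\|+M\|\cdot\|_1$. By the Hahn--Banach and Riesz theorems, $\chi(f)=\int f\,d\mu+\sum_{s>k}e_sf_s$ with $\|\mu\|\le A$ and $|e_s|\le M$. Now take $f=t^s$.
\end{proof}

Let $U=\{r\in\mathbb C:|r|<1,\ \operatorname{Re}r>0\}$. The function
\[
h(r)=1-\frac2\pi\arg\frac{1+ir}{1-ir}=1-\frac2\pi\arctan\frac{2\operatorname{Re}r}{1-|r|^2}
\]
is bounded and harmonic on $U$. It tends to $1$ on the open diameter and to $0$ on the open semicircle. The two-constants theorem \cite[Section 4.3]{Ran95} thus takes the following form.

\begin{lemma}[Two Constants]\label{lem:two}
Let $H$ be bounded and holomorphic on $U$. Suppose $\limsup|H|\le A$ at each point of the open diameter and $\limsup|H|\le M$ at each point of the open semicircle. Then $|H(r)|\le A^{h(r)}M^{1-h(r)}$ on $U$.
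\end{lemma}

Given $\omega$, we always write $\psi=\pi\omega/2$ and $u=\tan(\pi(1-\omega)/4)$. For $0<\omega<1$,
\begin{equation}\label{eq:u}
u^2=\frac{1-\sin\psi}{1+\sin\psi},\qquad\frac4{(1+u^2)^2}=e^{\gamma(\omega)},\qquad h(r)\ge h(u)=\omega\ \text{ for }r\in U,\ |r|=u.
\end{equation}
Also,
\begin{equation}\label{eq:gamma}
\gamma'(\omega)=\frac{\pi\cos\psi}{1+\sin\psi},\qquad\gamma''(\omega)=-\frac{\pi^2}{2(1+\sin\psi)},\qquad\text{so}\quad\pi\omega(1-\omega)\le\gamma(\omega)\le\pi\omega .
\end{equation}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:existing}}\label{app:existing}
\begin{proof}
The model is multilinear, with $\sigma_s=(-1)^{s+1}\binom ns$ for $s\ge1$. For Shapley-Taylor and Sum of Powers,
\[
\tau_k=\sum_{s\ge k}\sigma_s=(-1)^{k+1}\binom{n-1}{k-1}.
\]
The probability that $k$ uniform draws from $s\ge1$ features are distinct is $P(s)=\prod_{i=1}^{k-1}(1-i/s)$. The augmented methods send the fraction $P(s)$ of a size-$s$ synergy to order $k$, except that $P(k)=k!/k^k$ is replaced by $1$. Hence
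\[
\tau_k=\Big(1-\frac{k!}{k^k}\Big)\sigma_k+\sum_{s=1}^nP(s)\sigma_s .
\]
Here $P$ is a polynomial of degree $k-1$ in $1/s$. We have $\sum_{s\ge1}\sigma_s=1$, and for $r\ge1$,
\[
\sum_{s=1}^n\frac{\sigma_s}{s^r}=\frac1{(r-1)!}\int_0^\infty\big(1-(1-e^{-v})^n\big)v^{r-1}\,dv=O(\log^rn),
\]
because $0\le1-(1-e^{-v})^n\le\min(1,ne^{-v})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first find a polynomial in one variable with a dominant coefficient, and then turn it into a gentle model.

\begin{lemma}\label{lem:poly}
Let $k\le D<\infty$, $1\le M<A$ and $0<\omega<1$. If
\begin{equation}\label{eq:cond}
M\,(A/M)^{\omega+k/D}<\frac{e^{k\gamma(\omega)}}{4k^{3/2}},
\end{equation}
then some $f\in\Pi_D$ has $\|f\|=1$ and $f_k>A+M|f|_{>k}$.
\end{lemma}
\begin{proof}
Suppose not. By homogeneity, Lemma~\ref{lem:dual} applies to $\chi(f)=f_k$. It gives a measure $\mu$ with $\|\mu\|\le A$ whose moments satisfy $c_s=0$ for $s<k$, $c_k=1$, and $|c_s|\le M$ for $s\le D$. Put $\theta=(M/A)^{1/D}<1$. Since $|c_s|\le A$ for every $s$, we have $\theta^s|c_s|\le M$ for every $s$.

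\medskip\noindent\textbf{A generating function.} On $\mathbb C\setminus[1,\infty)$, let
\[
K(z)=\frac{1-\sqrt{1-z}}{1+\sqrt{1-z}},
\]
with the principal square root. Then $|K|<1$. By the generating function of the Catalan numbers, $K(z)=\sum_{s\ge1}\kappa_sz^s$ for $|z|<1$, where
\[
\kappa_s=\frac1{(s+1)4^s}\binom{2s}s\ge\frac1{4s^{3/2}},\qquad\sum_{s\ge1}\kappa_s=1.
\]
Define $C(z)=\int K(\theta zt)\,d\mu(t)$. This function is holomorphic on $\mathbb C\setminus[1/\theta,\infty)$, and $|C|\le A$ there. On the closed unit disc, $C(z)=\sum_{s\ge k}\kappa_s\theta^sc_sz^s$, so $|C|\le M$.

\medskip\noindent\textbf{A change of variable.} Let
\[
Z(r)=\frac{r^2-u^2}{r^2(1-u^2r^2)},\qquad V(r)=\frac{(r-u)(1+ur)}{(r+u)(1-ur)}.
\]
Both are holomorphic on $U$, and the only zero of each in $\overline U$ is a simple zero at $u$. We have $|Z|=1$ on the unit circle. The function $V$ is continuous on $\overline U$, and $|V|=1$ on all of $\partial U$.

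We claim that $Z$ omits $[1,\infty)$ on $U$. If $Z(r)=z\ge1$, then $y=r^2$ is a root of
\[
zu^2y^2-(z-1)y-u^2 .
\]
This quadratic is negative at $y=0$ and equals $(z-1)(u^2-1)\le0$ at $y=1$. So one root is negative and the other is at least $1$. Neither is the square of a point of $U$, which proves the claim.

\medskip\noindent\textbf{The maximum principle.} Since $C$ has a zero of order $k$ at $0$, the function $H=(C\circ Z)/V^k$ is holomorphic and bounded on $U$. We have $\limsup|H|\le A$ on the diameter. Since $C$ is continuous near the unit circle, $\limsup|H|\le M$ on the semicircle. Furthermore,
\[
\frac{Z(r)}{V(r)}=\frac{(r+u)^2}{r^2(1+ur)^2},
\]
which equals $e^{\gamma(\omega)}$ at $r=u$ by \eqref{eq:u}. Lemma~\ref{lem:two} now gives
\[
\kappa_k\,(M/A)^{k/D}\,e^{k\gamma(\omega)}=|H(u)|\le M(A/M)^\omega .
\]
This contradicts \eqref{eq:cond}.
\end{proof}

The second step uses the Bernstein--Durrmeyer operator. Its eigenfunctions were found by Derriennic \cite{Der81}, and we include the short argument.

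\begin{lemma}\label{lem:transfer}
Let $1\le D\le n/2$ and $L=2D^3e^{2D^2/n}$. For every $f\in\Pi_D$ with $\|f\|\le1$, there is a gentle model such that, for all $s\ge2$,
\[
\sigma_s=\frac{f_s}{2L},\qquad\sum_{|S|=s}|\phi_S|=\frac{|f_s|}{2L}.
\]
\end{lemma}
\begin{proof}
For $0\le\ell<n$, let $b_\ell(t)=\binom{n-1}\ell t^\ell(1-t)^{n-1-\ell}$. The operator $\mathcal Dg=n\sum_\ell b_\ell\int_0^1b_\ell g$ is self-adjoint on $L^2[0,1]$. We have
\[
n\int_0^1b_\ell(t)t^j\,dt=\prod_{i=1}^j\frac{\ell+i}{n+i},\qquad
\sum_\ell\ell(\ell-1)\cdots(\ell-j+1)\,b_\ell(t)=t^j\prod_{i=1}^j(n-i).
\]
So for $j<n$, $\mathcal D$ maps $t^j$ to a polynomial of degree $j$ with leading coefficient $\lambda_j=\prod_{i=1}^j\frac{n-i}{n+i}$. Being self-adjoint, it has the degree-$j$ Legendre polynomial of $[0,1]$ as an eigenfunction, with eigenvalue $\lambda_j$. For $j<D$,
\[
\log\frac1{\lambda_j}\le\sum_{i=1}^j\frac{2i}{n-i}\le\frac{2D^2}n .
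\]
Hence $f'=\mathcal Dg$ for some $g\in\Pi_{D-1}$ with $\|g\|_{L^2}\le e^{2D^2/n}\|f'\|$.

The orthonormal Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$, so $\|g\|\le D\|g\|_{L^2}$. Markov's inequality gives $\|f'\|\le2D^2$. Thus $\|g\|\le L$, and $f'=\sum_\ell d_\ell b_\ell$ with $d_\ell=n\int b_\ell g\in[-L,L]$.

Let $F$ be the multilinear model with vertex values
\[
F(x_R)=\sum_{\ell<|R|}\frac{L+d_\ell}{2Ln}.
\]
Each $\partial_iF$ is multilinear with vertex values in $[0,1/n]$, so $F$ is gentle. Also,
\[
f_F'(t)=\sum_i\partial_iF(t,\dots,t)=\sum_\ell\frac{L+d_\ell}{2L}\,b_\ell(t)=\frac{L+f'(t)}{2L}.
\]
Comparing coefficients with \eqref{eq:curve} gives $\sigma_s$. By symmetry, all $\phi_S$ with $|S|=s$ are equal, which gives the second identity.
\end{proof}

Together, Lemmas~\ref{lem:poly} and~\ref{lem:transfer} show the following. If the hypotheses of Lemma~\ref{lem:poly} hold and $D\le n/2$, then some gentle model has
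\begin{equation}\label{eq:general}
\sigma_k-M\sum_{|S|>k}|\phi_S|\ \ge\ \frac{A}{4D^3e^{2D^2/n}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\big\lfloor\min\{\sqrt{k/\log k},\,(n/k)^{1/5}\}\big\rfloor$, and set
\[
\omega=\frac1q,\qquad D=q^2k,\qquad M=3k,\qquad\log\frac AM=\pi k(1-2\omega)-q\log(12k^{5/2}).
\]
When $k$ and $n/k$ exceed a suitable constant, we have $q\ge4$, $A>M$ and $D\le n/q^3\le n/2$. Since $k/D=\omega^2$, the logarithm of the left side of \eqref{eq:cond} is at most
\[
\log(3k)+\pi k\omega(1+\omega)(1-2\omega)-\log(12k^{5/2})<\pi k\omega(1-\omega)-\log(4k^{3/2}).
\]
So \eqref{eq:cond} holds by \eqref{eq:gamma}.

The choice of $q$ gives $q\log k\le k/q$, $D\le k^2$ and $D^2/n\le k/q$. The right side of \eqref{eq:general} is therefore at least $\exp(\pi k-O(k/q))$. Finally, $k/q\le2\sqrt{k\log k}+2k(k/n)^{1/5}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lower}}\label{app:cor}
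\begin{proof}
Part 1 follows from \eqref{eq:forced} and Theorem~\ref{thm:lower}. For part 2, let $F=F_{n,k+1}$ and $t=k/(k+1)$. The predicted curve minus the true curve equals
\[
\sum_{|S|>k}\phi_S\Big(\sum_Tw_{T,S}\,t^{|T|}-t^{|S|}\Big).
\]
The shares are nonnegative and sum to $1$, so each bracket lies between $t^k(1-t)\ge1/(3k+3)$ and $1$. The synergies of size $k+1$ are equal and positive. The difference is thus at least
\[
\frac{\sigma_{k+1}}{3k+3}-\sum_{|S|>k+1}|\phi_S|\ \ge\ \frac{G(n,k+1)}{3k+3}.
\]
The claim follows because the true curve is nonnegative.
\end{proof}

\section{Proofs for the Tempered Methods}

\subsection{Proof of Proposition~\ref{prop:rule}}\label{app:rule}
\begin{proof}
\textbf{Axioms.} Linearity and symmetry are clear from \eqref{eq:methods}. If $T$ contains a null feature, then $\phi_S(F)=0$ for all $S\supseteq T$, so both scores vanish. The baseline test holds because $p_j(s)=0$ for $j<s\le k$.

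A set $S$ of size $s$ has $\binom sj$ subsets of size $j$, and each $i\in S$ lies in $\binom{s-1}{j-1}$ of them. Also $\sum_{i\in S}\IG_i(\phi_S(F))=\phi_S$ for $S\neq\emptyset$. Hence both methods have
\begin{equation}\label{eq:tau}
\tau_j=\sum_sp_j(s)\,\sigma_s .
\end{equation}
Summing over $j$ gives completeness. On multilinear models both methods have the shares $w_{T,S}=p_{|T|}(|S|)/\binom{|S|}{|T|}$, so $\sum_T|w_{T,S}|=\sum_j|p_j(|S|)|$.

\medskip\noindent\textbf{Order totals.} By \eqref{eq:curve} and \eqref{eq:tau}, $\tau_j=\int f_F\,d\mu_j$. This gives $|\tau_j|\le\|\mu_j\|\,\|F\|$.

\medskip\noindent\textbf{Euclidean norm.} For $0<v<1$, put
\[
a_T(v)=\sum_{S\supseteq T}\phi_S\,v^{|S|-|T|},\qquad\rho(v)=j\int_{(v,1]}(t-v)^{j-1}\,d\mu_j(t).
\]
On $\{0,1\}^n$ we have $F(y)=\sum_Ta_T(v)\prod_{i\in T}(y_i-v)$. These products are orthogonal when the $y_i$ are independent with mean $v$. Therefore
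\[
\sum_{|T|=j}a_T(v)^2\le\big(v(1-v)\big)^{-j}\|F\|^2 .
\]
By Fubini's theorem and the beta integral, $\int_0^1v^{s-j}\rho(v)\,dv=p_j(s)/\binom sj$ for $s\ge j$. Hence $\ST^p_T(F)=\int_0^1a_T(v)\rho(v)\,dv$ for $|T|=j$.

The measure $\mu_j$ annihilates $\Pi_{j-1}$, so we also have $\rho(v)=-j\int_{[0,v]}(t-v)^{j-1}d\mu_j(t)$. The two formulas give $|\rho(v)|\le j\|\mu_j\|\min(v,1-v)^{j-1}$. By Minkowski's inequality,
\[
\Big(\sum_{|T|=j}\ST^p_T(F)^2\Big)^{1/2}\le2j\,\|\mu_j\|\,\|F\|\int_0^{1/2}v^{j-1}(v/2)^{-j/2}\,dv=4\|\mu_j\|\,\|F\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}\label{lem:low}
Let $0<\eta\le1$ and $0<\omega\le1/2$. Every real polynomial $f$ satisfies
\[
\sum_{j\le k}|f_j|\le A\|f\|+\eta|f|_{>k},\qquad\text{where }\log A=\pi k+3k\omega^2+\frac1\omega\log\frac{2(k+1)}\eta .
\]
\end{lemma}
\begin{proof}
We may assume $\sum_{j\le k}|f_j|>\eta|f|_{>k}$. Then $W=\sum_s|f_s|$ satisfies
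\[
\|f\|\le W\le\frac2\eta\sum_{j\le k}|f_j|.
\]
The function $H(r)=f(-r^2)$ is bounded by $\|f\|$ on the diameter of $U$ and by $W$ on the semicircle. By Lemma~\ref{lem:two}, \eqref{eq:u} and continuity, $|f|\le\|f\|^\omega W^{1-\omega}$ on the circle $|t|=u^2$. Cauchy's estimates give
\[
W\le\frac{2(k+1)}{\eta}\,u^{-2k}\,\|f\|^\omega W^{1-\omega},\qquad\text{so}\qquad W\le\Big(\frac{2(k+1)}\eta\,u^{-2k}\Big)^{1/\omega}\|f\|.
\]
Since $\sec v\le1+v^2$ on $[0,\pi/4]$, \eqref{eq:u} gives $-2\log u=2\int_0^\psi\sec v\,dv\le\pi\omega+3\omega^3$. Hence $W\le A\|f\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:low} with $\eta=\varepsilon/(2k)$ and $\omega=\min\{1/2,(\Lambda/k)^{1/3}\}$. Then
\[
\log A=\pi k+3k\omega^2+\Lambda/\omega\le\pi k+4k^{1/3}\Lambda^{2/3}+2\Lambda .
\]
For $1\le j<k$, consider the functional
\[
\chi_j(f)=f_j+\eta\sum_{s>k}f_s=f_j-\eta\sum_{s\le k}f_s+\eta f(1).
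\]
The second form shows that $|\chi_j(f)|\le\sum_{s\le k}|f_s|+\|f\|\le(A+1)\|f\|+\eta|f|_{>k}$. Lemma~\ref{lem:dual} with $D=\infty$ gives a measure $\mu_j$ with $\|\mu_j\|\le A+1$. Its moments satisfy $p_j(s)=\mathbf 1_{j=s}$ for $s\le k$, and $0\le p_j(s)\le2\eta$ for $s>k$.

Put $\mu_k=\delta_1-\delta_0-\sum_{j<k}\mu_j$. Its moments satisfy $p_k(s)=\mathbf 1_{k=s}$ for $s\le k$. For $s>k$,
\[
p_k(s)=1-\sum_{j<k}p_j(s)\ge1-2k\eta=1-\varepsilon .
\]
So $p$ is a nonnegative order rule, and
\[
\sum_{j=1}^k\|\mu_j\|\le2+2(k-1)(A+1)\le4kA\le B.
\]
Both bounds now follow from Proposition~\ref{prop:rule}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}
The upper bound rests on a converse to Lemma~\ref{lem:poly}. A Fourier transform reduces it to a problem about weighted polynomials, and we choose the interval $[-a,a]$ below in the manner of Mhaskar and Saff \cite{MS85}.

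\begin{lemma}\label{lem:fourier}
Let $0<\omega\le1$. Define $M$ and $A$ by $\log M=k(\gamma(\omega)-\omega\gamma'(\omega))$ and $\log(A/M)=k\gamma'(\omega)$. Every real polynomial $f$ satisfies
\[
|f_k|\le20k^{3/2}\big(A\|f\|+M|f|_{>k}\big).
\]
\end{lemma}
\begin{proof}
Assume $f_k\ne0$, and let $E=A\|f\|+M|f|_{>k}$. For a polynomial $g$ and real $\nu$, define
\[
\widehat g(\nu)=\int_\R g(\tanh^2\xi)\,\operatorname{sech}^2\xi\;e^{2i\nu\xi}\,d\xi .
\]
Then $|\widehat f|\le2\|f\|$. Write $f=P+g$, where $P=\sum_{s\le k}f_st^s$.

\medskip\noindent\textbf{The high-order part.} The integrand is holomorphic and decays exponentially in the strip $|\operatorname{Im}\xi|\le\pi/4$. On the edges of the strip, $|\tanh\xi|=1$ and $|\operatorname{sech}^2\xi|=2\operatorname{sech}(2\operatorname{Re}\xi)$, which has integral $\pi$. Moving the contour to the upper edge for $\nu\ge0$, and to the lower edge for $\nu<0$, gives
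\[
|\widehat g(\nu)|\le\pi e^{-\pi|\nu|/2}\,|f|_{>k}.
\]

\medskip\noindent\textbf{The low-order part.} The substitution $v=(1+\tanh\xi)/2$ turns the transform of $(1-t)^j$ into the beta integral
\[
2\cdot4^j\int_0^1v^{j+i\nu}(1-v)^{j-i\nu}\,dv=\frac{2\pi\nu}{\sinh\pi\nu}\cdot\frac{4^j}{(2j+1)!}\prod_{l=1}^j(l^2+\nu^2).
\]
Hence $\widehat P(\nu)=\frac{2\pi\nu}{\sinh\pi\nu}Q(\nu)$, where $Q$ is a polynomial of degree $2k$ with leading coefficient $(-4)^kf_k/(2k+1)!$. Since $\frac{2\pi\nu}{\sinh\pi\nu}\ge2e^{-\pi|\nu|}$ and $\widehat P=\widehat f-\widehat g$,
\begin{equation}\label{eq:Q}
|Q(\nu)|\le e^{\pi|\nu|}\|f\|+\frac\pi2e^{\pi|\nu|/2}|f|_{>k}\le\frac{\pi E}{2M}\,e^{\pi|\nu|/2}\max\Big\{1,\frac MAe^{\pi|\nu|/2}\Big\}.
\end{equation}

\medskip\noindent\textbf{The leading coefficient.} Let $a=2k/(1+\sin\psi)$. Then $a^{2k}=(2k)^{2k}e^{-k\gamma(\omega)}$, and $\log(A/M)=\frac{\pi a}2\cos\psi$ by \eqref{eq:gamma}. Apply Jensen's inequality on the unit circle to the polynomial $z^{2k}Q(a(z+z^{-1})/2)$, and then use \eqref{eq:Q}:
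\begin{align*}
\log\frac{|f_k|\,a^{2k}}{(2k+1)!}&\le\frac1\pi\int_0^\pi\log|Q(a\cos v)|\,dv\\
&\le\log\frac{\pi E}{2M}+a\int_0^{\pi/2}\cos v\,dv+a\int_0^\psi(\cos v-\cos\psi)\,dv\\
&=\log\frac{\pi E}{2M}+2k-k\omega\gamma'(\omega)\\
&=\log\frac{\pi E}2+2k-k\gamma(\omega).
\end{align*}
Using $m!\le e\sqrt m\,(m/e)^m$ with $m=2k$, we obtain
\[
|f_k|\le\frac{\pi E}2\cdot\frac{(2k+1)!\,e^{2k}}{(2k)^{2k}}\le\frac{\pi e}2(2k+1)\sqrt{2k}\,E\le20k^{3/2}E.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
By \eqref{eq:gamma}, $\alpha(0)=\pi$. Since $\gamma\le\gamma(1)=\log4$, we have $\alpha(\beta)=\log4$ for $\beta\ge\log4$. As a supremum of nonincreasing affine functions, $\alpha$ is convex and nonincreasing. It is therefore finite and continuous on $(0,\infty)$.

\medskip\noindent\textbf{Lower bound.} First let $\beta<\log4$, so that $\beta<\alpha(\beta)$. Fix $\alpha_0\in(\beta,\alpha(\beta))$. By the definition of $\alpha$ and the continuity of $\gamma$, there are $\omega\in(0,1)$ and an integer $d\ge1$ with
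\[
\beta+(\omega+1/d)(\alpha_0-\beta)<\gamma(\omega).
\]
For large $k$, condition \eqref{eq:cond} then holds with $M=e^{\beta k}$, $A=e^{\alpha_0k}$ and $D=dk$. Since $n/k\to\infty$, eventually $D\le n/2$, and the denominator in \eqref{eq:general} is $e^{o(k)}$. By \eqref{eq:forced}, $\Amp^*(n,k,e^{\beta k})\ge e^{(\alpha_0-o(1))k}$. Now let $\alpha_0$ increase to $\alpha(\beta)$.

If $\beta\ge\log4$, apply Lemma~\ref{lem:transfer} with $D=k$ to the degree-$k$ Chebyshev polynomial of $[0,1]$. This polynomial has norm $1$ and leading coefficient $2^{2k-1}$. The resulting model has $\sigma_k=4^{k-o(k)}$ and no larger synergies, so \eqref{eq:forced} again gives the bound.

\medskip\noindent\textbf{Upper bound.} The case $\beta=0$ is Theorem~\ref{thm:upper}. Let $\beta>0$, and fix $0<\beta_0<\min(\beta,\log4)$. The function $\gamma(\omega)-\omega\gamma'(\omega)$ runs continuously from $0$ to $\log4$, so it equals $\beta_0$ at some $\omega\in(0,1)$. In Lemma~\ref{lem:fourier} we then have $M=e^{\beta_0k}$ and
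\[
\frac1k\log A=\beta_0+\frac{\gamma(\omega)-\beta_0}\omega\le\alpha(\beta_0).
\]
By Lemma~\ref{lem:dual} with $\chi(f)=f_k$ and $D=\infty$, there is a measure $\mu$ with $\|\mu\|\le20k^{3/2}A$. Its moments satisfy $c_s=\mathbf 1_{s=k}$ for $s\le k$, and $|c_s|\le20k^{3/2}M$ for $s>k$.

Define an order rule by setting, for $s>k$, $p_k(s)=c_s$, $p_1(s)=1-c_s$ and all other $p_j(s)=0$. Then $p_k$ is the moment sequence of $\mu$. For large $k$,
\[
\sum_j|p_j(s)|\le1+40k^{3/2}e^{\beta_0k}\le e^{\beta k}.
\]
By Proposition~\ref{prop:rule}, $\ST^p$ is symmetric, satisfies Axioms 1--4, is $e^{\beta k}$-distributing, and has amplification at most $20k^{3/2}e^{\alpha(\beta_0)k}$ for every $n$. Letting $\beta_0$ increase to $\min(\beta,\log4)$ completes the proof.
\end{proof}

\end{document}
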